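# Statistically Robust Best Arm Identification with Quantum Queries: Which Tails Remain Heavy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-budget best arm identification algorithm is statistically robust if it is consistent without prior bounds on the tails of the arms. Such an algorithm cannot have an exponentially decaying probability of error when the optimal arm has heavy-tailed losses. We ask whether this obstruction survives when the arms are simulators that can be run on a quantum computer. For a linear combination of the mean and the conditional value at risk (CVaR), the answer has two parts. (i) The boundary of exponential decay moves from $\mathbb E[e^{cX^+}]<\infty$ to $\mathbb E[e^{c\sqrt{X^+}}]<\infty$. One distribution oblivious algorithm attains exponential decay up to the new boundary, and beyond it every robust algorithm has exponent zero on almost all of a family of arbitrarily small perturbations of the instance. (ii) Exponential decay can also be attained on a prescribed analytic parametric model, such as the whole Lomax family, with no loss of robustness. Classically, this is impossible even for a single instance.

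**Index Terms.** Multi-armed bandits, best arm identification, conditional value at risk, heavy tails, quantum query complexity.

## I. Introduction

In the fixed-budget multi-armed bandit (MAB) problem, a learner spends $T$ pulls on $K$ arms with unknown loss distributions and then names the arm it believes to be best. Given valid bounds on the moments and suboptimality gaps, the probability of error can be made exponentially small in $T$, even for heavy-tailed arms [2], [3].

Kagrecha, Nair and Jagannathan [1] showed that this guarantee is fragile. They call an algorithm *statistically robust* if it is consistent whenever the arms have some moment of order greater than one. They proved that no such algorithm has exponential decay on an instance whose optimal arm is regularly varying, while the rate $\exp(-\gamma T^{1-q})$ is attainable for every $q\in(0,1)$. Thus robustness is costly once exponential moments fail, and an algorithm specialized to even one such instance must be inconsistent elsewhere.

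In risk management, an arm is often a Monte Carlo simulator, and running such simulators coherently is a proposed application of quantum computers [8]. It is natural to ask what then becomes of the price of robustness. The familiar quadratic speedup improves the dependence of a positive error exponent on the gaps, which suggests that a zero exponent should stay zero. We show that this is not so.

Our contributions are the following.

1. We prove a lower bound for robust quantum algorithms. If a relevant tail has no exponential moment of order $1/2$, then the error exponent vanishes on a small random perturbation of the instance with the same tail asymptotics.
2. We design a distribution oblivious algorithm with exponential decay on all the remaining instances. For Weibull tails $\exp(-x^\kappa)$, the threshold moves from $\kappa\ge1$ to $\kappa\ge1/2$, endpoint included. The endpoint rests on a procedure that amplifies many disjoint rare events at a cost equal to the Euclidean norm of the individual costs.
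3. We show that the perturbation in the lower bound cannot be dispensed with. Our algorithm can be specialized to an analytic parametric model, gaining exponential decay on that model and keeping all its other guarantees.

After a review of related work, Section II sets up the problem. Section III proves the lower bound, Section IV develops the algorithms, and Section V concludes.

### Related Literature

The lower bound of [1] adapts a perturbation argument of Glynn and Juneja [4] and uses the change of measure inequality of [5]. Adaptation to unknown moments has also been studied for regret minimization; see [6]. These works concern classical samples.

Quantum bandit algorithms build on amplitude estimation [7]. Best arm identification with Bernoulli arms is treated in [9]. The closest work on heavy tails is [10], on bandits, and [11], on mean estimation and optimization; both assume a known moment bound. The mean estimators of [12], [13] need no prior information, and that of [13] has error $O(\sigma\log(1/\delta)/n)$ with $n$ queries, where $\sigma^2$ is the variance. However, the confidence level $\delta$ is an input. To resolve a gap $\Delta$ with $\delta=e^{-cn}$, this bound requires $c=O(\Delta/\sigma)$, which is again a specialization. We are not aware of earlier work on error exponents of robust quantum algorithms.

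Several of our tools have precedents. The lower bound uses the polynomial method [16], in the spirit of the small-error bounds of [17]. Dyadic binning in quantum mean estimation goes back to [14], [15], and Euclidean costs appear in variable-time search [20]. Our amplification procedure uses Hamiltonian simulation [18]. The test in Section IV-B exploits the phenomenon behind quantum Bernoulli factories [21]: a quantum procedure can have acceptance probability zero at an interior parameter value. It also uses the standard device of multiplying a Taylor polynomial by a polynomial window; see [19].

## II. Problem Formulation and Preliminaries

### A. Preliminaries

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. We use the same symbol for a distribution and its distribution function. The CVaR of an integrable loss $X\sim F$ is
$$c_\alpha(X)=\min_v\Big\{v+\tfrac1\beta\mathbb E(X-v)^+\Big\}=\frac1\beta\int_\alpha^1F^{-1}(u)\,du .$$
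For weights $\xi_1,\xi_2\ge0$, not both zero, let $\mathrm{obj}(X)=\mathrm{obj}(F)=\xi_1\mathbb EX+\xi_2c_\alpha(X)$. With $\Lambda=\xi_1+\xi_2/\beta$, these formulas give
$$\mathrm{obj}(X)-\mathrm{obj}(X')\le\Lambda\,\mathbb E(X-X')^+,\qquad \mathbb EX\le c_\alpha(X)\le \mathbb EX^+/\beta. \tag{1}$$
By the quantile coupling, $|\mathrm{obj}(F)-\mathrm{obj}(G)|\le\Lambda\int|F(x)-G(x)|\,dx$.

As in [1], $X$ satisfies condition **C1** if $\mathbb E|X|^p<\infty$ for some $p>1$.

**Definition 1.** The right tail of $X$ is *$\kappa$-light* if $\mathbb E\exp(c(X^+)^\kappa)<\infty$ for some $c>0$. The left tail of $X$ is $\kappa$-light if the right tail of $-X$ is.

We now describe quantum access. Fix a $\sigma$-finite measure $\lambda$ on $\mathbb R$ (Lebesgue measure in our examples), and consider arm distributions with a density relative to $\lambda$. Let $\mathcal H=L^2(\lambda)\otimes\mathcal G$, where $\mathcal G$ is a workspace, and fix a unit vector $|0\rangle\in\mathcal H$. Let $\Pi_I$ be the projection onto losses in the Borel set $I$. A *simulator* for $F$ is a unitary $U$ on $\mathcal H$ such that $\psi=U|0\rangle$ satisfies
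$$\|\Pi_I\psi\|^2=F(I)\quad\text{for all } I.$$
Applying $U$ and measuring the loss is a classical pull. This is the usual oracle model [10], [13], with unbounded support allowed.

We use one substantial result from quantum computation.

**Hamiltonian simulation** [18, Theorem 1]. *Let $V$ be a unitary on $\mathcal A\otimes\mathcal C$, and let $A=(\langle0|\otimes I)V(|0\rangle\otimes I)$ for a known unit vector $|0\rangle\in\mathcal A$. For $t\ge1$ and $\varepsilon<1/2$, the operator $e^{-it(A+A^*)}$ can be applied to within trace distance $\varepsilon$ with $O(t+\log(1/\varepsilon))$ controlled uses of $V$ and $V^{-1}$.*

The result is stated in [18] for qubits. The circuit applies a fixed polynomial in $A+A^*$, so by the spectral theorem it is valid in any dimension.

### B. Problem Formulation

Let $\mathcal M$ be the set of instances $\nu=(\nu_1,\dots,\nu_K)$ whose losses $X(1),\dots,X(K)$ satisfy **C1**. An arm is optimal if it minimizes $\mathrm{obj}$.

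A *quantum algorithm* with budget $T$ is given simulators $U=(U_1,\dots,U_K)$. It alternates instance-independent unitaries with $T$ queries, and names an arm by a final measurement. A query applies some $U_i$, some $U_i^{-1}$, or the identity to a copy of $\mathcal H$, as selected by a control register. Intermediate measurements can be deferred in the usual way, so classical algorithms are a special case. Only queries are counted.

Let $p_e(U,\pi,T)$ be the probability that the algorithm $\pi$ names a suboptimal arm. We call $\pi$ *statistically robust* if $p_e\to0$ for all simulators of all instances in $\mathcal M$. It has *exponential decay* on $\nu$ if $p_e=O(e^{-cT})$ for some $c>0$, for all simulators of $\nu$. Similarly, events indexed by $n$ are *exponentially rare* if their probabilities are $O(e^{-cn})$. Constants in our upper bounds depend on the distributions, but never on the simulators.

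**Definition 2.** $\mathcal L_\kappa$ is the set of instances in $\mathcal M$ such that some optimal arm has a $\kappa$-light right tail and, if $\xi_1>0$, every suboptimal arm has a $\kappa$-light left tail.

## III. Fundamental Performance Limits for Robust Algorithms

For comparison, we first record the classical boundary. It follows from the arguments of [1], [3], [4]; a proof is in Appendix A.

**Theorem 1.** *Some robust classical algorithm has exponential decay on all of $\mathcal L_1$. If $\nu\in\mathcal M\setminus\mathcal L_1$ has a unique optimal arm, then every robust classical algorithm satisfies $-\frac1T\log p_e\to0$ on $\nu$.*

The main result of this section is its quantum counterpart.

**Theorem 2.** *Let $\nu\in\mathcal M\setminus\mathcal L_{1/2}$ have a unique optimal arm, let $U$ be simulators for $\nu$, and let $\eta>0$. There are random simulators $U^\omega$, of a random instance $\nu^\omega\in\mathcal M$, with the following properties.*

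*(a) $\nu^\omega$ has the same optimal arm as $\nu$ and differs from it in one arm $i$. The ratio $d\nu_i^\omega/d\nu_i$ lies in $[1-\eta,1+\eta]$ and tends to $1$ at $\pm\infty$.*

*(b) Every statistically robust quantum algorithm $\pi$ satisfies*
$$-\frac1T\log p_e(U^\omega,\pi,T)\to0\quad\text{in probability.}$$
*In particular, almost surely $\pi$ does not have exponential decay on $\nu^\omega$.*

It follows that specialization to a moment bound remains fragile. Apply the theorem to a Pareto instance with $\mathbb E|X(i)|^p<B$ for all $i$, taking $\eta$ small. We conclude that a quantum algorithm with exponential decay on all instances obeying this bound is inconsistent on $\mathcal M$.

The rest of this section proves Theorem 2. We start with an observation used in both lower bounds. Let $\nu\notin\mathcal L_\kappa$ have the unique optimal arm $i^*$, and let $i$ be an arm violating Definition 2. Put $Y=X(i)$ if $i=i^*$. Otherwise $\xi_1>0$, and we put $Y=-X(i)$. Then
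$$\liminf_{x\to\infty}x^{-\kappa}\log\frac1{\mathbb P(Y>x)}=0. \tag{2}$$
By the second part of (1), there is a constant $\Gamma>0$ such that $i^*$ becomes suboptimal whenever arm $i$ is given a new distribution whose expectation $\mathbb E'$ satisfies
$$\mathbb E'Y^+\ge\Gamma,\qquad \mathbb E'Y^-\le2\,\mathbb E|Y|. \tag{3}$$

The next lemma takes the place of the change of measure inequality.

**Lemma 1.** *Let $f$ be a real trigonometric polynomial of degree at most $n$ with $|f|\le1$. Suppose that $|f|\le\delta$ on a subset of $[0,s]$ of measure at least $r>0$. Then, for every integer $m\ge1$,*
$$|f(s)|\le\delta\,(2es/r)^m+(ens/m)^m .$$

*Proof.* The set $E=\{t\in[0,s]:|f(t)|\le\delta\}$ is closed, and it cannot be covered by $m-1$ intervals of length $r/m$. We can therefore greedily choose nodes $t_0<\dots<t_{m-1}$ in $E$ with consecutive distances at least $r/m$. At $s$, the Lagrange interpolant of $f$ at these nodes has absolute value at most
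$$\delta\sum_{j=0}^{m-1}\frac{(sm/r)^{m-1}}{j!\,(m-1-j)!}=\delta\,(2s/r)^{m-1}\frac{m^m}{m!}\le\delta\,(2es/r)^m .$$
Bernstein's inequality gives $|f^{(m)}|\le n^m$. Hence the interpolation error at $s$ is at most $(ns)^m/m!\le(ens/m)^m$. ∎

*Proof of Theorem 2.* Take $i$ and $Y$ as above, with $\kappa=1/2$. Choose $x_0>0$ such that $I_0=\{|Y|\le x_0\}$ has probability $p_0\ge1/2$. By (2), there are disjoint sets $I_k=\{x_k<Y\le y_k\}$, $k\ge1$, with $x_0<x_k\to\infty$, whose probabilities $p_k>0$ satisfy
$$x_k^{-1/2}\log(1/p_k)\to0. \tag{4}$$
Let $\psi=U_i|0\rangle$ and $\phi_k=\Pi_{I_k}\psi/\sqrt{p_k}$. These vectors $\phi_k$ are orthonormal. Let $O_k(t)$ rotate $\phi_0$ towards $\phi_k$ by the angle $t$ and fix the orthogonal complement of their span. Note that $\|O_k(t)-I\|\le|t|$.

*The random instance.* Fix $0<\epsilon\le1/5$. Let $\omega=(t_k)_{k\ge1}$ have independent coordinates, with $t_k$ uniform on $[0,\epsilon p_k]$. Keep the other simulators unchanged, and define
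$$U_i^\omega=\lim_{k\to\infty}O_k(t_k)\cdots O_1(t_1)\,U_i .$$
The limit exists in operator norm, uniformly in $\omega$, so $p_e$ is continuous in $\omega$. We have
$$U_i^\omega|0\rangle=\psi+\sum_{k\ge0}(a_k-\sqrt{p_k})\phi_k$$
for real numbers $a_k$. The likelihood ratio is therefore $a_k^2/p_k$ on $I_k$ and $1$ elsewhere.

For $k\ge1$, only $O_k$ changes the coefficient of $\phi_k$, so $|a_k-\sqrt{p_k}|\le\epsilon p_k$. The coefficient of $\phi_0$ stays within $\sum_kt_k\le\epsilon$ of $\sqrt{p_0}$ at every stage, and so it always exceeds $1/2$. Thus the ratio is $1+O(\epsilon)$ uniformly and tends to $1$ at infinity. The objective changes by $O(\epsilon\Lambda\mathbb E|Y|)$. This proves (a) for small $\epsilon$.

*The alternatives.* Let $s_k=4\sqrt{\Gamma/x_k}$. Since $p_k\le\mathbb E|Y|/x_k$, we have $\epsilon p_k\le s_k\le1$ for large $k$. For such $k$, let $\omega^{(k)}$ be $\omega$ with $t_k$ replaced by $s_k$. The coefficient of $\phi_k$ is now at least
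$$\sqrt{p_k}\cos s_k+\tfrac12\sin s_k\ge s_k/4,$$
so $\mathbb E'Y^+\ge x_ks_k^2/16=\Gamma$. The likelihood ratio is still bounded, and on $\{Y\le0\}$ it is at most $1/p_0\le2$. Hence the new instance lies in $\mathcal M$, and by (3), $i^*$ is suboptimal in it.

*Interpolation.* Suppose that (b) fails. Then there are $c,\rho>0$ such that, for infinitely many $T$,
$$\mathbb P_\omega\big(p_e(U^\omega,\pi,T)\le e^{-cT}\big)\ge2\rho. \tag{5}$$
Put $r_k=\rho\epsilon p_k$. By (4), we can fix a large $k$ with $12s_k\log(2es_k/r_k)<c$.

Given the other coordinates of $\omega$, let $f(t)$ be the probability that $\pi$ does not name $i^*$ when $t_k=t\in\mathbb R$. Each query has the form $A_0+A_1\cos t+A_2\sin t$ for fixed operators $A_0,A_1,A_2$. Hence $f$ is a trigonometric polynomial of degree at most $2T$ with values in $[0,1]$.

Let $T$ satisfy (5). By Fubini's theorem, with probability at least $\rho$ over the other coordinates, $f\le e^{-cT}$ on a subset of $[0,s_k]$ of measure at least $r_k$. Lemma 1 with $m=\lceil12s_kT\rceil$ then gives
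$$f(s_k)\le e^{-cT}(2es_k/r_k)^m+2^{-m},$$
which is below $1/2$ for large $T$ by the choice of $k$. Naming $i^*$ is an error under $\omega^{(k)}$, so
$$\mathbb E_\omega\, p_e(U^{\omega^{(k)}},\pi,T)\ge\rho/2$$
for infinitely many $T$. By robustness and dominated convergence, the left side tends to zero, a contradiction. The last assertion of (b) follows by passing to an almost surely convergent subsequence. ∎

## IV. Statistically Robust Algorithms

Our algorithms use uniform exploration. They divide the budget equally among the arms, estimate each objective, and name the arm with the smallest estimate. As in [1], the estimator is based on truncation. Here, however, the truncation level depends on the data: large samples are retained only if quantum queries confirm their frequency.

When discussing one arm, we write $F$ for its distribution and $\hat F$ for the empirical distribution of $n$ classical pulls. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\|\hat F-F\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}$ [22].

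### A. Algorithms utilizing certified truncation

The contribution of a tail to the objective may be spread over many scales, and all of them must be checked within $O(n)$ queries. In the notation of the next lemma, amplifying each event separately costs order $\sum_jN_jg_j$, which is too much. The lemma replaces this sum by a Euclidean norm.

**Lemma 2.** *Let $I_1,\dots,I_J$ be disjoint Borel sets, and let $p_j=F(I_j)$. Suppose that integers $N_j\ge0$, gains $g_j\ge0$ and $t\ge1$ satisfy $\sum_jN_j^2g_j^2\le t^2$. With at most $C_0t$ queries, where $C_0$ is universal, one can generate counts $(S_1,\dots,S_J)$ whose law is within total variation distance $e^{-t}$ of*
$$\bigotimes_j\mathrm{Bin}\big(N_j,\ \sin^2(g_j\sqrt{p_j})\big).$$

*Proof.* A *cell* is a register with state space $\mathbb Ce\oplus\mathcal H$, where the unit vector $e$ means "empty". Take $N_j$ cells of type $j$ for each $j$, and let $\mathcal C$ be their joint state space. For a cell $\ell$, define $V_\ell:\mathcal H\otimes\mathcal C\to\mathcal C$ by
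$$V_\ell(h\otimes\chi)=(|h\rangle\langle e|)_\ell\,\chi .$$
This map projects the cell onto $e$ and then moves $h$ into it, so it is a contraction. Let
$$W=\sum_j\frac{g_j}t\sum_{\ell\text{ of type }j}V_\ell\,(\Pi_{I_j}\otimes I).$$
The projections $\Pi_{I_j}$ are mutually orthogonal. By the Cauchy–Schwarz inequality,
$$\|W\zeta\|\le\sum_j\frac{N_jg_j}t\,\|(\Pi_{I_j}\otimes I)\zeta\|\le\|\zeta\| .$$
Thus $\zeta\mapsto|0\rangle\otimes W\zeta$ is a known contraction on $\mathcal H\otimes\mathcal C$. Like every contraction, it is a block of a unitary acting on one additional qubit. Precede this unitary by one query $U$ on the factor $\mathcal H$. With that factor and the additional qubit as ancillas, the resulting block is
$$A=W(\psi\otimes\cdot)=\sum_j\frac{g_j\sqrt{p_j}}t\sum_{\ell\text{ of type }j}(|\phi_j\rangle\langle e|)_\ell ,$$
where $\phi_j=\Pi_{I_j}\psi/\sqrt{p_j}$, and terms with $p_j=0$ are omitted.

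The summands act on different cells. Hence $e^{-it(A+A^*)}$ is a tensor product, and it takes each empty cell of type $j$ to
$$\cos(g_j\sqrt{p_j})\,e-i\sin(g_j\sqrt{p_j})\,\phi_j .$$
Start with all cells empty, apply Hamiltonian simulation with $\varepsilon=e^{-t}$, and let $S_j$ be the measured number of occupied cells of type $j$. ∎

**Algorithm 1** (Certified truncation estimator, with parameters $n$ and $q\in(0,1)$).

1. Draw $n$ classical samples. Let $J_n=\lfloor\frac q2\log_2n\rfloor$. For $1\le j\le J_n$, set
$$I_j=(2^{j-1},2^j],\qquad\hat p_j=\hat F(I_j),\qquad u_j=2^j\hat p_j,\qquad M_j=1+u_1+\dots+u_j .$$
2. Apply Lemma 2 with $t=2n$ and
$$N_j=\big\lceil n\,2^{j/2}\hat p_j/M_j\big\rceil,\qquad g_j=\hat p_j^{-1/2},$$
taking $g_j=0$ if $\hat p_j=0$. Bin $j$ *passes* if $S_j\ge N_j/2$.
3. Let $\hat J\in\{0,\dots,J_n\}$ be the largest index such that bins $1,\dots,\hat J$ all pass. Put $\hat b=2^{\hat J}$.
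4. Repeat with $-X$ in place of $X$, reusing the samples, to obtain $\hat a$.
5. Replace all samples outside $[-\hat a,\hat b]$ by zero. Return the objective $\widehat{\mathrm{obj}}$ of the resulting empirical distribution.

To see that Step 2 is legitimate, put $M_0=1$ and note that
$$\sum_j\frac{u_j}{M_j^2}\le\sum_j\Big(\frac1{M_{j-1}}-\frac1{M_j}\Big)\le1 .$$
A nonzero $\hat p_j$ is at least $1/n$, so $N_jg_j\le n\sqrt{u_j}/M_j+\sqrt n$. The Euclidean norm of $(N_jg_j)_j$ is therefore at most $n+\sqrt{nJ_n}\le2n$. The estimator uses at most $(1+4C_0)n$ queries.

**Concentration**

The truncation level has two key properties. They hold equally for $\hat a$, with $-X$ in place of $X$.

**Lemma 3.** *Property (P1) below holds for every $F$. Property (P2) holds if the right tail of $F$ is $\frac12$-light.*

*(P1) For every $b_0$, the event $\hat b<b_0$ is exponentially rare.*

*(P2) For every $\varepsilon>0$ and all sufficiently large $b_0$, the event $\int_{(b_0,\hat b]}x\,d\hat F(x)\ge\varepsilon$ is exponentially rare.*

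*Proof.* At a cost of $e^{-2n}$ in probability, we may treat the counts as independent binomials given the samples.

For (P1), since $J_n\to\infty$, it suffices to show that the failure of each fixed bin $j$ is exponentially rare. If $p_j=0$, then $N_j=0$ almost surely and the bin passes. If $p_j>0$, then $g_j\sqrt{p_j}\in[0.9,1.1]$ outside an exponentially rare event. In that case $\sin^2(g_j\sqrt{p_j})>0.6$. Also $M_j\le1+2^j$, so $N_j$ is at least a constant multiple of $n$. Hoeffding's inequality completes the argument.

For (P2), the tail assumption and Markov's inequality give $\gamma>0$ and $J$ such that
$$2^{-J}\le\varepsilon/2\qquad\text{and}\qquad 2^{j+1}\sqrt{p_j}\le\exp(-2\gamma\,2^{j/2})\quad\text{for all }j>J .$$
The event in (P2) shrinks as $b_0$ grows, so we may take $b_0=2^J$.

Call a bin $j>J$ *inflated* if $\hat p_j\ge4^{-j}$. We have $\mathbb P(\mathrm{Bin}(N,y)\ge N/2)\le2^Ny^{N/2}$ and $\sin^2y\le y^2$. Hence, given the samples, an inflated bin passes with probability at most
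$$2^{N_j}(p_j/\hat p_j)^{N_j/2}\le\exp(-2\gamma\,2^{j/2}N_j).$$
Let $H$ be the sum of $2^{j/2}N_j$ over the inflated bins that pass. Each inflated bin has $N_j\ge1$, so by conditional independence,
$$\mathbb Ee^{\gamma H}\le\prod_{j\ge1}\big(1+e^{-\gamma2^{j/2}}\big)<\infty. \tag{6}$$

On the event in (P2), the sum $\sigma=\sum_{J<j\le\hat J}u_j$ is at least $\varepsilon$. Bins that are not inflated contribute at most $2^{-J}\le\sigma/2$ to it. Every bin with $J<j\le\hat J$ passes and satisfies
$$2^{j/2}N_j\ge\frac{nu_j}{M_j}\ge\frac{nu_j}{1+2^J+\sigma}.$$
Therefore
$$H\ge\frac{n\sigma}{2(1+2^J+\sigma)}\ge\frac{n\varepsilon}{2(1+2^J+\varepsilon)} .$$
This is exponentially rare by (6) and Markov's inequality. ∎

**Theorem 3.** *Let $F$ satisfy **C1**, and let $\Delta>0$.*

*(a) $\mathbb P(|\widehat{\mathrm{obj}}-\mathrm{obj}(F)|\ge\Delta)=O(\exp(-\gamma n^{1-q}))$ for some $\gamma>0$.*

*(b) If the right tail is $\frac12$-light, the event $\widehat{\mathrm{obj}}\ge\mathrm{obj}(F)+\Delta$ is exponentially rare.*

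*(c) If the left tail is $\frac12$-light, or if $\xi_1=0$, the event $\widehat{\mathrm{obj}}\le\mathrm{obj}(F)-\Delta$ is exponentially rare.*

*Proof.* For a function $h$, let $\Psi(h)$ and $\hat\Psi(h)$ be the objective of $h(X)$ under $F$ and $\hat F$, respectively. Let $h_{a,b}(x)=x\mathbf 1\{-a\le x\le b\}$, so that $\widehat{\mathrm{obj}}=\hat\Psi(h_{\hat a,\hat b})$.

Choose $b_0$ so large that $\Lambda\,\mathbb E[|X|\mathbf 1\{|X|>b_0\}]\le\Delta/3$. Suppose that $h$ is bounded, that $|h(x)-x|\le|x|\mathbf 1\{|x|>b_0\}$, and that every set $\{h\le y\}$ is an interval or the complement of one. The distribution functions of $h(X)$ under $F$ and $\hat F$ then differ by at most $2\|\hat F-F\|_\infty$. By (1) and the bound following it,
$$|\hat\Psi(h)-\mathrm{obj}(F)|\le|\hat\Psi(h)-\Psi(h)|+\frac\Delta3\le4\Lambda\|h\|_\infty\|\hat F-F\|_\infty+\frac\Delta3 . \tag{7}$$
This applies to $h_{a,b}$ whenever $a,b\ge b_0$. By (P1), we may assume that $b_0\le\hat a,\hat b\le n^{q/2}$. Part (a) now follows from (7) and the DKW inequality.

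For (b), inequality (1) gives
$$\widehat{\mathrm{obj}}\le\hat\Psi(h_{b_0,b_0})+\Lambda\int_{(b_0,\hat b]}x\,d\hat F(x).$$
Control the first term by (7) and the DKW inequality. Control the second by (P2) with $\varepsilon=\Delta/(3\Lambda)$, enlarging $b_0$ if necessary. For a $\frac12$-light left tail, (c) follows symmetrically.

Finally, let $\xi_1=0$, and enlarge $b_0$ so that $F(-b_0)<\alpha$. Outside an exponentially rare event, $\hat F(-b_0)<\alpha$ as well. Pointwise, $h_{\hat a,\hat b}(x)\ge x\mathbf 1\{x\le b_0\}$. Raising the values below $-b_0$ to $-b_0$ changes no empirical quantile above level $\alpha$. Hence $\widehat{\mathrm{obj}}\ge\hat\Psi(h)$ for the fixed function $h(x)=\max(x\mathbf 1\{x\le b_0\},-b_0)$. Apply (7) to this $h$. ∎

**Performance Evaluation**

**Theorem 4.** *Consider uniform exploration using Algorithm 1, with $n=\lfloor T/((1+4C_0)K)\rfloor$. On every instance in $\mathcal M$, its probability of error is $O(\exp(-\gamma T^{1-q}))$ for an instance-dependent $\gamma>0$. On every instance in $\mathcal L_{1/2}$, it has exponential decay.*

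*Proof.* We may assume that some arm is suboptimal. Let $\Delta$ be the smallest positive suboptimality gap. Fix an optimal arm, choosing one with a $\frac12$-light right tail if possible. An error requires that this arm be overestimated by at least $\Delta/2$, or that a suboptimal arm be underestimated by at least $\Delta/2$. Apply Theorem 3 and the union bound. ∎

Theorems 1, 2 and 4 locate both boundaries. Call $\nu'$ *comparable* to $\nu$ if it has the same optimal arms and $1/2\le d\nu_i'/d\nu_i\le2$ for all $i$. Comparability preserves membership in $\mathcal L_\kappa$, which gives the following.

**Corollary 4.1.** *Let $\nu\in\mathcal M$ have a unique optimal arm. A robust quantum algorithm with exponential decay on all instances comparable to $\nu$ exists if and only if $\nu\in\mathcal L_{1/2}$. Such a classical algorithm exists if and only if $\nu\in\mathcal L_1$.*

The exponent $1/2$ has a simple interpretation. Losses of size $x$ matter when their probability is of order $1/x$. A robust algorithm must eventually believe the evidence that such a probability would produce, which is about $T/x$ occurrences classically and $T/\sqrt x$ with amplification. If the true probability is $\exp(-x^\kappa)$, that evidence arises by chance with probability roughly $\exp(-Tx^{\kappa-1})$ and $\exp(-Tx^{\kappa-1/2})$, respectively.

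### B. Algorithms utilizing a parametric model

We now suppose that some arms are believed to belong to a parametric family. The belief may be wrong.

**Definition 3.** An *analytic model* is a family $\mathcal F=\{F_z:z\in Z\}$ of distributions satisfying **C1**, with $Z\subset(0,1)^d$ open, such that the following hold.

- (A1) There are Borel sets $B_1,\dots,B_d$ with $F_z(B_l)=z_l$ for all $z$ and $l$.
- (A2) Every point of $Z$ has a neighbourhood over which the family is uniformly integrable.
- (A3) Every point of $Z$ has a complex neighbourhood to which the functions $z\mapsto F_z(x)$, $x\in\mathbb R$, extend holomorphically with a common bound.

For example, consider the Lomax family $\mathbb P(X>x)=(1+vx)^{-a}$ for $x\ge0$, with $a>1$ and $v>0$ both unknown. Take $B_1=(1,\infty)$ and $B_2=(2,\infty)$. Then
$$\frac{\log z_2}{\log z_1}=\frac{\log(1+2v)}{\log(1+v)},\qquad a=-\frac{\log z_1}{\log(1+v)} .$$
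The first expression has a negative derivative in $v$, because $v/((1+v)\log(1+v))$ is strictly decreasing. So $(a,v)$ is an analytic function of $z$ on an open set. Condition (A2) holds since $a>1$. For complex $a,v$ with positive real parts, $|(1+vx)^{-a}|\le e^{\pi|\operatorname{Im}a|/2}$ for all $x\ge0$, which gives (A3).

For $z\in Z$, let $R(z)$ be the supremum of the radii $R\le1/2$ with two properties: the open real cube of radius $R$ about $z$ lies in $Z$, and all the functions in (A3) extend from that cube to the open polydisc of radius $R$ with modulus at most $2$. Put $R(z)=0$ outside $Z$. By inclusion of polydiscs, $R$ is 1-Lipschitz in the maximum norm. By Cauchy's estimates, $R>0$ on $Z$, and $z\mapsto F_z$ is continuous in $\|\cdot\|_\infty$.

For any distribution $F$, write $z(F)=(F(B_l))_{l\le d}$. Put $\hat z=z(\hat F)$ and $\hat R=R(\hat z)$.

**Testing the Model**

**Theorem 5.** *For every analytic model there is a test, using the $n$ classical samples and at most $n$ further queries, which rejects whenever $\hat z\notin Z$ and satisfies the following.*

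*(a) If $F\in\mathcal F$, rejection is exponentially rare.*

*(b) If $F\notin\mathcal F$ and $z(F)\in Z$, acceptance is exponentially rare.*

The proof is in Appendix B. The essential point is that the exponent in (a) is positive even though the test detects arbitrarily small departures from the model.

**Algorithm 2** (Model-assisted estimator). Run Algorithm 1 with one addition before Step 3. Perform the test of Theorem 5. If it accepts, declare as failed every bin $j>1/\hat R$ for which
$$\hat F(I_j)>F_{\hat z}(I_j)+4^{-j}. \tag{8}$$
Treat the bins $-I_j$ of Step 4 in the same way.

**Performance Evaluation**

**Theorem 6.** *Let $\mathcal F$ be an analytic model. Uniform exploration using Algorithm 2, with $n=\lfloor T/((2+4C_0)K)\rfloor$, has both guarantees of Theorem 4. It also has exponential decay when the tail requirements of Definition 2 are waived for the arms belonging to $\mathcal F$. In particular, it has exponential decay on all of $\mathcal F^K$.*

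*Proof.* The proofs of Theorems 3 and 4 use only (P1), (P2) and the bound $\hat a,\hat b\le n^{q/2}$. The new rule can only lower the truncation levels, so (P2) persists for $\frac12$-light tails. It remains to prove (P1) for all $F$ and (P2) for $F\in\mathcal F$. We treat the right tail, the left being identical. Write $z=z(F)$. All statements below hold outside exponentially rare events.

For (P1), fix $J$. We show that the new rule affects no bin $j\le J$.

- If $z\notin Z$, then $\hat R\le\|\hat z-z\|_\infty<1/J$, so these bins are exempt.
- If $z\in Z$ and $F\notin\mathcal F$, then the test rejects.
- If $F=F_z$, then $\|\hat F-F_{\hat z}\|_\infty\le4^{-J}/2$ by continuity and the DKW inequality, so (8) fails for $j\le J$.

For (P2), let $F=F_z$. Then the test accepts, $\hat R\ge R(z)/2$, and $\hat z$ lies in the neighbourhood given by (A2). For $J\ge2/R(z)$, no bin with $J<j\le\hat J$ satisfies (8). Hence
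$$\int_{(2^J,\hat b]}x\,d\hat F\le\sum_{j>J}\big(2^jF_{\hat z}(I_j)+2^{-j}\big)\le2\int_{(2^J,\infty)}x\,dF_{\hat z}+2^{-J}.$$
By (A2), the right side is below $\varepsilon$ for a sufficiently large fixed $J$. ∎

We note two consequences. First, a single robust algorithm has exponential decay on every instance made up of Lomax and exponential arms. This includes all the instances in the experiments of [1]. By Theorem 1, a robust classical algorithm cannot achieve this on even one instance whose unique optimal arm is Lomax.

Second, the gain requires the arms to lie exactly in the model, and Theorem 2 shows that this is unavoidable. Misspecification, however, costs only the exponential rate. The guarantee $O(\exp(-\gamma T^{1-q}))$ remains in force.

## V. Concluding Remarks

We determined which tails allow a statistically robust quantum algorithm to have exponentially decaying error: the classical exponential moment is replaced by an exponential moment of the square root. Specialization to a moment bound remains fragile, whereas specialization to an analytic parametric model is compatible with robustness.

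Our results concern whether the error exponent is positive, and we have not identified its optimal value. They also count only queries and assume noiseless simulators. It would be interesting to know how much of the advantage survives noise, and to characterize the sets of instances outside $\mathcal L_{1/2}$ on which one robust algorithm can have exponential decay.

## Appendix A: Proof of Theorem 1

Uniform exploration with the empirical objective is robust, since $\int|\hat F(x)-F(x)|\,dx\to0$ almost surely for integrable $F$. This estimator corresponds to $\hat a=\hat b=\infty$. Property (P1) is then trivial, and (P2) holds for 1-light tails by the Cramér–Chernoff bound. The proofs of Theorem 3(b,c) and Theorem 4 give exponential decay on $\mathcal L_1$.

For the converse, take $i$, $Y$ and $\Gamma$ as in (2) and (3), with $\kappa=1$. For $x>\Gamma$, replace $\nu_i$ by
$$G=(1-\Gamma/x)\,\nu_i+(\Gamma/x)\,\nu_i(\cdot\mid Y>x).$$
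The new instance $\nu'$ lies in $\mathcal M$ and satisfies (3). By convexity,
$$\mathrm{KL}(G,\nu_i)\le\frac\Gamma x\log\frac1{\mathbb P(Y>x)} .$$
Let $E$ be the event that $i^*$ is not named. The change of measure inequality [5, Lemma 1] gives
$$T\,\mathrm{KL}(G,\nu_i)\ge\mathbb P_{\nu'}(E)\log\frac1{\mathbb P_\nu(E)}-\log2 .$$
Robustness implies $\mathbb P_{\nu'}(E)\to1$. Hence $\limsup-\frac1T\log p_e\le\mathrm{KL}(G,\nu_i)$, which is arbitrarily small by (2). ∎

## Appendix B: Proof of Theorem 5

We first show that any bounded polynomial in finitely many probabilities can be turned into a coin.

**Lemma 4.** *Let $y=(F(B_1),\dots,F(B_D))$ for Borel sets $B_l$. Let $Q$ be a real polynomial of degree at most $s\ge1$ in each variable, with $|Q|\le1$ on $[0,1]^D$. With at most $9Ds$ queries, one can toss a coin whose probability of heads lies between $2^{-D}Q(y)^2$ and $Q(y)^2$.*

*Proof.* The Grover operator $G_l=(2|\psi\rangle\langle\psi|-I)(I-2\Pi_{B_l})$ costs two queries. The vector $\psi$ is a combination of orthogonal eigenvectors of $G_l$ with eigenvalues $e^{\pm i\theta_l}$, where $y_l=(1-\cos\theta_l)/2$ [7].

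Prepare $\psi^{\otimes D}$, together with a control register in uniform superposition over $k\in\{0,\dots,4s\}^D$. Apply $G_l^{k_l}$ to the $l$th copy. This costs $D(8s+1)$ queries. Attached to each joint eigenvector, the control register is in the state
$$v_\vartheta=(4s+1)^{-D/2}\sum_ke^{ik\cdot\vartheta}|k\rangle,\qquad\vartheta=(\pm\theta_1,\dots,\pm\theta_D).$$
As a function of $\vartheta\in\mathbb R^D$, expand
$$Q\Big(\frac{1-\cos\vartheta_1}2,\dots,\frac{1-\cos\vartheta_D}2\Big)=\sum_{\|h\|_\infty\le s}c_he^{ih\cdot\vartheta}.$$
Define $(Cv)_k=\sum_hc_hv_{k+h}$ for $k\in\{s,\dots,3s\}^D$. This is a restriction of a convolution whose symbol is bounded by one, so $\|C\|\le1$. For every choice of signs,
$$\|Cv_\vartheta\|^2=\Big(\frac{2s+1}{4s+1}\Big)^DQ(y)^2 .$$
Perform the measurement $\{C^*C,\,I-C^*C\}$ on the control register, and call the first outcome heads. ∎

Next we construct a polynomial that nearly vanishes on an analytic graph. The gain $g$ determines how small a departure from the graph is detected. It imposes a minimum degree, but it does not affect the rate of decay in the degree.

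**Lemma 5.** *Let $\hat z\in[0,1]^d$ and $0<R\le1/2$. Let $f$ be holomorphic on the open polydisc of radius $R$ about $\hat z$, real at real points, and bounded by $2$. Let $g\ge1$, and let $m\ge20g$ be an integer. There is a real polynomial $Q(z,w)$, of degree at most $19m/R^3$ in each variable and with $|Q|\le1$ on $[0,1]^{d+1}$, such that at points of this cube with $\|z-\hat z\|_\infty\le R/6$:*

*(a) if $w=f(z)$, then $|Q|\le e^{-0.4m}$;*

*(b) if $\frac12\le g|w-f(z)|\le2$, then $|Q|\ge2^{-d}/5$.*

*Proof.* Let $\Phi(z,w)=\sin(g(w-f(z)))$ and $\varrho=\max(\|z-\hat z\|_\infty/R,\ |w|/2)$. On the complex domain $\varrho<1$, we have $|\Phi|\le e^{4g}\le e^{m/5}$. By Cauchy's estimate along complex lines, the homogeneous part of degree $j$ in the expansion of $\Phi$ about $(\hat z,0)$ is everywhere bounded by $e^{m/5}\varrho^j$.

Let $\Phi_m$ be the sum of the parts of degree less than $m$. On $[0,1]^{d+1}$ we have $\varrho\le1/R$, and so
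$$|\Phi_m|\le e^{m/5}R^{-m}\le e^{m/R}. \tag{9}$$
If also $\|z-\hat z\|_\infty\le R/2$, then $\varrho\le1/2$. Since $m\ge20$,
$$|\Phi_m-\Phi|\le e^{m/5}2^{1-m}\le e^{-0.4m}. \tag{10}$$

Let $N=\lceil18m/R^3\rceil$, and define polynomials of degree at most $N$ by
$$\chi_l(u)=\mathbb P\big(|\mathrm{Bin}(N,u)/N-\hat z_l|\le R/3\big).$$
By Hoeffding's inequality, $\chi_l(u)\le e^{-m/R}$ if $|u-\hat z_l|\ge R/2$, and $\chi_l(u)\ge1-2e^{-m/R}\ge1/2$ if $|u-\hat z_l|\le R/6$. Put
$$Q=\tfrac12\,\Phi_m\prod_{l=1}^d\chi_l(z_l).$$
Its degree in each variable is at most $m-1+N\le19m/R^3$. The bound $|Q|\le1$ follows from (10) when $\|z-\hat z\|_\infty\le R/2$, and from (9) otherwise. In case (a), $\Phi=0$, so (10) gives the claim. In case (b), $|\Phi|\ge\sin\frac12$, so $|\Phi_m|\ge0.4$ and $|Q|\ge2^{-d}/5$. ∎

*The test.* Put $\tau=8^{-d}/100$. Reject if $\hat z\notin Z$. Otherwise let $\hat\delta=\|\hat F-F_{\hat z}\|_\infty$, and accept if $\hat\delta=0$. In the remaining case, let $x$ be the first rational, in a fixed enumeration, such that
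$$|\hat F(x)-F_{\hat z}(x)|\ge\tfrac34\hat\delta .$$
One exists by right continuity. Apply Lemma 5 with
$$f(z)=F_z(x),\qquad R=\hat R,\qquad g=1/\hat\delta,\qquad m=\lceil2g/\tau\rceil .$$
Use the resulting polynomial in Lemma 4, with the sets $B_1,\dots,B_d$ and $(-\infty,x]$. Toss
$$k=\Big\lfloor\frac{n\hat R^3}{171(d+1)m}\Big\rfloor$$
independent coins, which takes at most $n$ queries. Reject if and only if there are more than $\tau k$ heads.

*Analysis.* In both parts of the theorem, $z=z(F)$ lies in $Z$. Outside an exponentially rare event, $\|\hat z-z\|_\infty\le R(z)/7$. It follows that $\hat R\ge6R(z)/7$ and $\|\hat z-z\|_\infty\le\hat R/6$. We condition on such samples.

(a) Let $F=F_z$. If $\hat\delta=0$ or $k=0$, the test accepts. Otherwise
$$km\ge\frac{n\hat R^3}{342(d+1)},$$
however small $\hat\delta$ may be. Since $F(x)=f(z)$, each coin shows heads with probability at most $e^{-0.8m}$. As $\tau m\ge2$, the probability of rejection is at most
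$$2^ke^{-0.8\tau mk}\le e^{-0.4\tau mk}.$$
This is exponentially small in $n$, uniformly over the samples under consideration.

(b) Let $\delta=\|F-F_z\|_\infty>0$. Outside a further exponentially rare event,
$$\|\hat F-F\|_\infty+\|F_{\hat z}-F_z\|_\infty\le\delta/5 .$$
Then $\hat\delta\ge4\delta/5$, so $\delta/5\le\hat\delta/4$ and
$$\tfrac12\le g\,|F(x)-f(z)|\le\tfrac54 .$$
Each coin therefore shows heads with probability at least $2^{-d-1}(2^{-d}/5)^2=2\tau$. Moreover, $m$ is bounded in terms of $\delta$ and $d$, so $k$ grows linearly in $n$. By Hoeffding's inequality, the test accepts with probability at most $e^{-2\tau^2k}$. ∎

## References

[1] A. Kagrecha, J. Nair and K. Jagannathan, "Statistically robust, risk-averse best arm identification in multi-armed bandits," *IEEE Trans. Inf. Theory*, 2022; arXiv:2008.13629.

[2] X. Yu, H. Shao, M. R. Lyu and I. King, "Pure exploration of multi-armed bandits with heavy-tailed payoffs," *UAI*, 2018.

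[3] Prashanth L. A., K. Jagannathan and R. K. Kolla, "Concentration bounds for CVaR estimation: The cases of light-tailed and heavy-tailed distributions," *ICML*, 2020.

[4] P. Glynn and S. Juneja, "Selecting the best system and multi-armed bandits," arXiv:1507.04564.

[5] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

[6] G. Genalti and A. M. Metelli, "Parameter-free heavy-tailed bandits," arXiv:2607.29460.

[7] G. Brassard, P. Høyer, M. Mosca and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.*, vol. 305, 2002.

[8] S. Woerner and D. J. Egger, "Quantum risk analysis," *npj Quantum Inf.*, 2019.

[9] D. Wang, X. You, T. Li and A. M. Childs, "Quantum exploration algorithms for multi-armed bandits," *AAAI*, 2021.

[10] Y. Wu, C. Guan, V. Aggarwal and D. Wang, "Quantum heavy-tailed bandits," arXiv:2301.09680.

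[11] B. Luo, C. Liu, J. Allcock, S. Zhang and J. C. S. Lui, "Quantum speedups for stochastic optimization with heavy-tailed noise," arXiv:2607.25492.

[12] Y. Hamoudi, "Quantum sub-Gaussian mean estimator," *ESA*, 2021.

[13] R. Kothari and R. O'Donnell, "Mean estimation when you have the source code; or, quantum Monte Carlo methods," *SODA*, 2023.

[14] S. Heinrich, "Quantum summation with an application to integration," *J. Complexity*, 2002.

[15] A. Montanaro, "Quantum speedup of Monte Carlo methods," *Proc. R. Soc. A*, 2015.

[16] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, 2001.

[17] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *FOCS*, 1999.

[18] G. H. Low and I. L. Chuang, "Hamiltonian simulation by qubitization," *Quantum*, 2019; arXiv:1610.06546.

[19] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum singular value transformation and beyond," *STOC*, 2019.

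[20] A. Ambainis, "Quantum search with variable times," *Theory Comput. Syst.*, 2010.

[21] H. Dale, D. Jennings and T. Rudolph, "Provable quantum advantage in randomness processing," *Nature Commun.*, 2015.

[22] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.
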